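# Near-Optimal Crowd-Powered Rating and Filtering in Few Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many round trips to the crowd are needed to rate or filter an item at near-optimal cost. The item has one of $u$ hidden states. Workers have arbitrary known error rates and prices, they answer independently given the state, and a strategy chooses whom to ask. We prove that every strategy with expected cost $C$ and error at most $\tau$ can be replaced by one with expected cost at most $(1+\varepsilon)C$, error at most $(1+\varepsilon)\tau$, and $O(u^3\varepsilon^{-8}\log^3(u/\varepsilon\tau))$ rounds. The bound is independent of the number of workers, their abilities and prices, and the length of the original strategy. When workers come from infinite classes, the dependence on $\tau$ falls to $\log^*(1/\tau)$, which is optimal. When each worker can be asked only once, $\Omega(\log(1/\tau))$ rounds can be necessary. Polynomial dependence on $1/\varepsilon$, and for general losses on $u$, is also unavoidable.

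## 1. INTRODUCTION

Crowd-powered algorithms are judged on cost, accuracy and latency. For rating and filtering, cost and latency appear to conflict. The cheapest strategy for a given accuracy asks one question, waits for the answer, and only then decides whom to ask next. If it needs a thousand answers, it makes a thousand round trips.

Parameswaran et al. [20], extending CrowdScreen [21], compute optimal strategies in a model with worker abilities, prices, scores and latent difficulty. They also show how to impose a limit on round trips. They do not determine how much such a limit costs. The same question arises in the sequential design of experiments, where a few stages are known to suffice for a fixed family of experiments as the error tends to zero [15, 18]. Those results give no guarantee at a prescribed error, since their convergence depends on the experiments.

We give a bound that holds for every crowd in this model and at every error level. It depends on a distinction drawn in [20]:

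- *Distinct workers:* each worker can be asked at most once about an item.
- *Infinite worker classes:* each class supplies any number of independent workers.

| Setting | Rounds sufficient | Rounds necessary in the worst case |
|---|---|---|
| Distinct workers | $O(u^3\varepsilon^{-8}\log^3(u/\varepsilon\tau))$ | $\Omega(\log(1/\tau))$ |
| Infinite classes | $(u/\varepsilon)^{O(1)}+u^{O(1)}\log^*(1/\tau)$ | $\Omega(\log^*(1/\tau))$, $\Omega(1/\varepsilon)$, and $\Omega(u^{1/5})$ for general losses |

Table 1: Rounds needed to match any strategy within a factor $1+\varepsilon$ in expected cost and in error.

The upper bounds follow from simulation theorems that involve no prior and no loss function. For distinct workers, the simulation does not depend on prices either. Outside an event of small probability, it increases the probability of each output, and the workload of each individual worker, by a factor of at most $1+\varepsilon$.

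These are existence theorems. We do not claim that the strategies can be computed in polynomial time. We control expected cost, and do not preserve a hard cap on the spending per item.

**Contributions:** The paper is organized as follows.

- We prove the simulation theorem for distinct workers (Section 3).
- We obtain the $\log^*$ bound for infinite classes. For rating with small error, the error threshold is then met exactly (Section 4).
- We explain how scoring, difficulty and random assignment fit the model (Section 5).
- We prove the lower bounds (Section 6) and discuss earlier work (Section 7).

## 2. PRELIMINARIES

An item has a hidden state $\theta\in\Theta$, where $|\Theta|=u\ge2$. There are finitely many workers. Worker $i$ has price $c_i>0$ and gives an answer from a finite set, with known distribution $P_{i\theta}$. Answers are independent given $\theta$. In the setting of infinite classes, each $i$ stands for an unlimited supply of such workers.

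A *strategy* may use random coins. In each *round* it selects a batch of unasked workers and receives all their answers. It eventually returns an output $o$ from a finite set. Bounds on rounds are worst-case bounds. We may assume that the strategy to be simulated asks one question at a time.

**Metrics:** Let $C_\theta$ be the expected spending in state $\theta$. Given a prior $s$ and a loss $\ell(\theta,o)\in[0,1]$, the cost and error are

$$C=\sum_\theta s_\theta C_\theta,\qquad E=\sum_{\theta,o}s_\theta\,\ell(\theta,o)\Pr_\theta[\text{output } o].$$

**Problem 1 (Latency).** *Given a strategy with cost $C>0$ and error at most $\tau$, find a strategy with few rounds, cost at most $(1+\varepsilon)C$, and error at most $(1+\varepsilon)\tau$.*

**Notation:** Throughout, $\varepsilon,\tau,\zeta\in(0,1/2]$, and implied constants are absolute. We write $\log^*$ for the iterated logarithm. Products and powers of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. For distributions $P,P'$, put

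$$D_\beta(P,P')=1-\sum_yP(y)^{1-\beta}P'(y)^\beta,\qquad D=D_{1/2}.$$

Since $D(P,P')=\frac12|\sqrt P-\sqrt{P'}|^2$, its square root is a metric. Also, $D$ is convex in each argument. We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $1/\alpha$ with probability at most $\alpha$.

## 3. DISTINCT WORKERS

**Solution Intuition:** Cut a strategy into blocks that each reveal very little about $\theta$. To perform a block in one round, run it on invented answers, and then ask all the workers it selected.

The real answers will differ from the invented ones, so the original strategy cannot simply be resumed. We therefore compare optimal continuation values. These depend on the likelihoods and on the set of unused workers, and are smooth in neither. We show that averaging over small perturbations of the likelihoods controls both dependencies. A block that reveals information $\rho^2$ then causes a relative loss of order $\rho^3$, and these losses have a small sum.

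### 3.1 Stages

For bookkeeping, we allow a strategy to declare states *discarded*. The other states are *live*. The *profile* of a strategy consists of the following numbers, for all $\theta,o,i$:

- $p_\theta(o)$, the probability under $\theta$ that it outputs $o$ with $\theta$ live;
- $n_\theta(i)$, the probability under $\theta$ that it asks $i$ while $\theta$ is live;
- $d_\theta$, the probability under $\theta$ that it discards $\theta$.

Let $A$ be the live set, and let $Q_i$ be the average of $P_{i\theta}$ over $\theta\in A$. We write $\mathbb E_Q$ for expectation when answers are drawn independently from the $Q_i$. An answer $y$ has the vector $v_i(y)=(\sqrt{P_{i\theta}(y)/Q_i(y)})_{\theta\in A}$. The *activity* of worker $i$ is $a_i=\mathbb E_Q|v_i-1|^2$. Convexity and the triangle inequality give, for every $\theta\in A$,

$$a_i=2\sum_{\theta'\in A}D(Q_i,P_{i\theta'})\le8\sum_{\theta'\in A}D(P_{i\theta},P_{i\theta'}).\tag{1}$$

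Fix $0<\rho\le1/10$. During a sequence of questions, let $V$ be the product of the vectors of its answers so far. A *quiet block* is an adaptive, possibly empty, sequence of questions without discards such that, on every branch:

- the total activity is at most $\rho^2$;
- $|V-1|\le5\rho$ whenever a question is asked.

A *stage* consists of a quiet block, at most one further question, and any number of discards.

We cut a strategy into stages greedily: extend the block for as long as both conditions allow, and then ask the next question. A stage is *heavy* if its total activity exceeds $\rho^2$. It is *jumpy* if its block ends with $|V-1|>5\rho$. Every greedy stage that contains the further question is heavy or jumpy.

A *gauge* is a continuous, nonnegative, coordinatewise nondecreasing function $U$ on $\mathbb R_+^\Theta$ with $U(tw)=tU(w)$ for $t\ge0$.

**Lemma 3.1 (Blocks).** *For a quiet block, or a fixed batch of activity at most $\rho^2$, the final vector $V$ satisfies:*

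*(a) $\mathbb E_Q|V-1|^2\le2\rho^2$.*

*(b) $\Pr_\theta[\,|V-1|>5\rho\,]\le1/4$ for every $\theta\in A$.*

*(c) $\mathbb E_QU(wV^2)\ge U(w)/2$ for every gauge $U$ and every $w$ supported on $A$.*

*Proof.* Since $\mathbb E_QV_\theta^2=1$, we have $\mathbb E_Q|V-1|^2=\mathbb E_Q\,2\sum_\theta(1-V_\theta)$. Asking $i$ increases $2\sum_\theta(1-V_\theta)$ by $2\sum_\theta V_\theta(1-\mathbb E_Qv_{i\theta})$ in conditional expectation. In a quiet block this is at most $2a_i$, because $V_\theta\le2$. In a fixed batch its expectation is at most $a_i$, because $\mathbb E_QV_\theta\le1$. This proves (a).

The probability in (b) equals $\mathbb E_Q[V_\theta^2;\,|V-1|>5\rho]$. As $V_\theta^2\le2+2|V-1|^2$, it is at most $4/25+4\rho^2\le1/4$.

For (c), use $U(wV^2)\ge U(w)\min_\theta V_\theta^2\ge U(w)(1-2|V-1|)$. □

By (b) and the Azuma–Hoeffding inequality,

$$\Pr_\theta[\text{at least } N/2 \text{ of the first } N \text{ stages are jumpy with } \theta \text{ live}]\le e^{-N/8}.\tag{2}$$

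### 3.2 Smoothing

Fix $h\in[\rho,1/10]$. Let $\xi$ have independent coordinates with density $\nu(x)\propto\sin^4(\pi(x-1)/h)$ on $[1,1+h]$. Define

$$Gf(w)=\mathbb Ef(w\xi^2).$$

Every gauge satisfies $U\le GU\le(1+h)^2U$.

**Lemma 3.2 (Smoothing).** *Let $U$ be a gauge, and let $f$ be continuous with $|f|\le U$ on vectors supported on $A$. Let $w$ be supported on $A$.*

*(a) For every $v\in\mathbb R_+^A$,*
$$|Gf(wv^2)-Gf(w)|\le O(h^{-1})\,(|v-1|+|v-1|^2)\,U(w).$$

*(b) If $v$ is random and $\mathbb Ev_\theta^2=1$ for all $\theta\in A$, then*
$$|\mathbb E\,Gf(wv^2)-Gf(w)|\le O(h^{-2})\,\mathbb E|v-1|^2\,U(w).$$

*Proof.* Put $\psi(v)=Gf(wv^2)$. For $|v-1|\le1/2$,

$$\psi(v)=\int f(wz^2)\prod_{\theta\in A}g_{v_\theta}(z_\theta)\,dz,\qquad g_t(z)=\nu(z/t)/t,$$

and $|f(wz^2)|\le9U(w)$ on the support of the density. With dots denoting derivatives in $t\in[1/2,3/2]$, we have $\int\dot g=0$, while $\int\dot g^2/g$ and $\int|\ddot g|$ are $O(h^{-2})$.

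Under the product density, the variables $\sigma_\theta=\dot g_{v_\theta}/g_{v_\theta}$ are independent with mean zero. The first two derivatives of the density in direction $e$, divided by the density, are

$$\sum_\theta e_\theta\sigma_\theta\qquad\text{and}\qquad\Big(\sum_\theta e_\theta\sigma_\theta\Big)^2+\sum_\theta e_\theta^2\big(\ddot g_{v_\theta}/g_{v_\theta}-\sigma_\theta^2\big).$$

So the corresponding derivatives of $\psi$ are $O(|e|/h)U(w)$ and $O(|e|^2/h^2)U(w)$.

For $|v-1|>1/2$, monotonicity and homogeneity give $|\psi(v)|=O(|v-1|^2)U(w)$. Together these bounds prove (a), and show that for all $v$,

$$|\psi(v)-\psi(1)-\nabla\psi(1)\cdot(v-1)|\le O(h^{-2})|v-1|^2U(w).$$

Part (b) follows on taking expectations, because $\mathbb E(1-v_\theta)=\frac12\mathbb E(v_\theta-1)^2$. □

### 3.3 Batching

**Lemma 3.3 (Batching).** *Suppose that, for every setting of its coins, $\mathcal F$ has at most $N$ stages on every branch. Then some $2N$-round strategy has a profile that is coordinatewise at most $\exp(O(h+N\rho^3/h^3))$ times that of $\mathcal F$.*

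*Proof.* By taking mixtures, we may assume that $\mathcal F$ is deterministic. The profiles of $2N$-round strategies form a polytope. By the separating hyperplane theorem, it suffices to prove the bound for each nonnegative linear function of the profile, with a strategy that may depend on the function.

**Values:** Fix nonnegative coefficients $\lambda_\theta(o),\gamma_\theta(i),\mu_\theta$. Let $U_{k,S}(w)$ be the minimum of

$$\sum_\theta w_\theta\Big(\sum_o\lambda_\theta(o)p_\theta(o)+\sum_i\gamma_\theta(i)n_\theta(i)+\mu_\theta d_\theta\Big)$$

over strategies that have at most $k$ rounds and ask only workers in $S$. This is a gauge.

For a batch $B$, let $P_B(y)$ be the vector of likelihoods of its answers $y$, and define $K_Bf(w)=\sum_yf(wP_B(y))$. The operators $K_B$ and $G$ preserve inequalities and commute. For homogeneous $f$ and $w$ supported on $A$, we have $K_Bf(w)=\mathbb E_Qf(wV^2)$.

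Let $w^{-\theta}$ be $w$ with coordinate $\theta$ set to zero. The options of stopping, discarding, and asking $B\subseteq S$ give

$$\begin{aligned}U_{k,S}(w)&\le\lambda(o)\cdot w,\\U_{k,S}(w)&\le\mu_\theta w_\theta+U_{k,S}(w^{-\theta}),\\U_{k+1,S}(w)&\le\sum_{i\in B}\gamma(i)\cdot w+K_BU_{k,S\setminus B}(w).\end{aligned}\tag{3}$$

We also have

$$K_BU_{k,S\setminus B}\le U_{k,S}\le U_{k,S\setminus B}.\tag{4}$$

For the first inequality, give a strategy for $S$ the answers of $B$ in advance, at no charge. For the second, note that a strategy for $S$ may ignore $B$.

Set $\Phi_{k,S}=G^2U_{k,S}$. These functions satisfy (3) with the linear terms multiplied by $(1+h)^4$.

**One block:** Fix $k$, $S$, a vector $w$ supported on the live set, and a quiet block within $S$. Let $B$ be the random set that the block asks. Abbreviate

$$U=U_{k,S},\quad U_B=U_{k,S\setminus B},\quad\Phi=G^2U,\quad\Phi_B=G^2U_B.$$

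Write $x\approx y$ if $|x-y|=O(\rho^3/h^3)U(w)$. We claim that

$$\mathbb E_Q\,K_B\Phi_B(w)\approx\mathbb E_Q\,\Phi_B(wV^2).\tag{5}$$

On the left, the block selects $B$, and $B$ then answers afresh. On the right, the answers used are those that selected $B$. We treat the two terms of $\Phi_B=\Phi+\Psi_B$ separately.

First consider $\Psi_B=Gf_B$, where $f_B=G(U_B-U)$. For each possible $B$, (4) and Lemma 3.1(c) give $U_B\le2U$ on vectors supported on $A$. On such vectors, (4) and Lemma 3.2(b) then give

$$0\le f_B\le(I-K_B)GU_B\le O(\rho^2/h^2)\,U.$$

By Lemma 3.2(a), for all $v$ and uniformly in $B$,

$$|\Psi_B(wv^2)-\Psi_B(w)|\le O(\rho^2/h^3)(|v-1|+|v-1|^2)U(w).$$

Lemma 3.1(a), applied to the block and to each fixed $B$, now yields

$$\mathbb E_Q\Psi_B(wV^2)\approx\mathbb E_Q\Psi_B(w)\approx\mathbb E_QK_B\Psi_B(w).$$

Next consider $\Phi$. Put $\Delta_i=(K_{\{i\}}-I)\Phi=G[(K_{\{i\}}-I)GU]$. By Lemma 3.2(b), the function in brackets is at most $O(a_i/h^2)U$ in absolute value. So Lemma 3.2(a) gives

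$$|\Delta_i(wv^2)-\Delta_i(w)|\le O(a_i/h^3)(|v-1|+|v-1|^2)U(w).\tag{6}$$

Let $V^{(i)}$ be the value of $V$ just before $i$ is asked. Telescoping, and using (6) with $|V^{(i)}-1|\le5\rho$, we get

$$\mathbb E_Q\Phi(wV^2)-\Phi(w)=\mathbb E_Q\sum_{i\in B}\Delta_i\big(w(V^{(i)})^2\big)\approx\mathbb E_Q\sum_{i\in B}\Delta_i(w).$$

For a fixed $B$, telescope in any fixed order, and bound the expectation of (6) by applying Lemma 3.1(a) to each prefix. This gives $K_B\Phi(w)-\Phi(w)\approx\sum_{i\in B}\Delta_i(w)$. Averaging over $B$ completes the proof of (5).

**All blocks:** Since $\Phi_B\ge U$, Lemma 3.1(c) gives $U(w)\le2\,\mathbb E_Q\Phi_B(wV^2)$. The error in (5) is therefore a relative error. Also, $w\le(1-5\rho)^{-2}w(V^{(i)})^2$ for $i\in B$. Averaging the smoothed third inequality of (3) over $B$ gives

$$\Phi_{k+1,S}(w)\le e^{O(h)}\,\mathbb E_Q\sum_{i\in B}\gamma(i)\cdot w(V^{(i)})^2+e^{O(\rho^3/h^3)}\,\mathbb E_Q\Phi_{k,S\setminus B}(wV^2).\tag{7}$$

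Give each node of $\mathcal F$ the vector $w$ whose coordinate $w_\theta$ is the probability under $\theta$ of reaching it with $\theta$ live. By homogeneity, the first expectation in (7) is exactly the block's contribution to the weighted profile of $\mathcal F$. The second is the sum of the smoothed values at the block's end nodes.

Start from $U_{2N,S}(1)\le\Phi_{2N,S}(1)$, where $S$ contains all workers. Apply (7) to each block, and the smoothed form of (3) to each further question, discard and output. A branch uses at most $2N$ rounds and collects at most $N$ factors $e^{O(\rho^3/h^3)}$. Each linear term receives one factor $e^{O(h)}$. This is the required bound. □

### 3.4 Simulation

**Theorem 3.4 (Distinct Workers).** *For every strategy $\mathcal F$ there is a strategy $\mathcal F'$ with $O(u^3\varepsilon^{-8}\log^3(u/\zeta))$ rounds and the following property. For each $\theta$ there is an event $\mathcal G_\theta$ with $\Pr_\theta[\mathcal G_\theta]\ge1-\zeta$ such that, for all outputs $o$ and workers $i$,*

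$$\begin{aligned}\Pr_\theta[\mathcal F'\text{ outputs }o,\ \mathcal G_\theta]&\le(1+\varepsilon)\Pr_\theta[\mathcal F\text{ outputs }o],\\\Pr_\theta[\mathcal F'\text{ asks }i,\ \mathcal G_\theta]&\le(1+\varepsilon)\Pr_\theta[\mathcal F\text{ asks }i].\end{aligned}$$

*Proof.* Put $\alpha=\zeta/(8u)$, $H=u\ln(1/\alpha)$ and $N=\lceil26H/\rho^2\rceil$. Cut $\mathcal F$ greedily into stages. Let $L_\theta$ be the likelihood of all answers so far. After each stage, discard every $\theta$ with $L_\theta<\alpha\max_{\theta'}L_{\theta'}$. If no state is live, or if $\mathcal F$ would ask a question after $N$ stages, discard all states and stop.

We bound $d_\theta$. By Ville's inequality, the likelihood rule discards the true state $\theta$ with probability at most $u\alpha$. Under $\theta$, each process

$$\sqrt{L_{\theta'}/L_\theta}\;\exp\Big(\sum_{i\text{ asked}}D(P_{i\theta},P_{i\theta'})\Big)$$

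is a supermartingale, since $(1-D)e^D\le1$. Except with probability $u\alpha$, none of these processes ever exceeds $1/\alpha$. In that case, the sum in the exponent is at most $\frac32\ln(1/\alpha)$ after any stage that both $\theta$ and $\theta'$ survive.

Set aside the at most $u$ stages after which the likelihood rule discards a state. By (1), the other stages in which $\theta$ is live have total activity at most $12H$. So at most $u+12H/\rho^2\le N/2$ stages are heavy while $\theta$ is live. Being cut off with $\theta$ live then requires $N/2$ jumpy stages. By (2),

$$d_\theta\le2u\alpha+e^{-N/8}\le\zeta/2.$$

Apply Lemma 3.3 with $h$ a sufficiently small constant multiple of $\varepsilon$, and $\rho=h^4/H$. The factor is $e^{O(h)}\le1+\varepsilon$, and $N=O(H^3/\varepsilon^8)$. Let $\mathcal G_\theta$ be the event that the resulting strategy never discards $\theta$. □

**Corollary 3.5 (Latency with Distinct Workers).** *Problem 1 has a solution with $O(u^3\varepsilon^{-8}\log^3(u/\varepsilon\tau))$ rounds.*

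*Proof.* Apply Theorem 3.4 with accuracy $\delta=\varepsilon/4$ and $\zeta=\delta^2\tau$. Stop $\mathcal F'$ before any round that would take its spending above $C/(\delta\tau)$. The cost is at most $(1+\delta)C+\zeta C/(\delta\tau)\le(1+\varepsilon)C$. By Markov's inequality on the good events, the error is at most $(1+\delta)\tau+\zeta+(1+\delta)\delta\tau\le(1+\varepsilon)\tau$. □

**Discussion:** The strategy $\mathcal F'$ approximates the distribution of the output given the state. It need not return what $\mathcal F$ would have returned on the same answers. This freedom is enough for Problem 1, because the loss depends only on the state and the output.

## 4. INFINITE WORKER CLASSES

With infinite classes, a failed attempt can be repeated with fresh workers. To exploit this, we need a simulation that announces its failures by *abstaining*.

### 4.1 Simulation with Abstention

**Solution Intuition:** If two states are expensive to tell apart, a strategy with bounded spending gathers bounded information about them, so neither needs to be discarded. If they are cheap to tell apart, we track their likelihood ratio only coarsely. A small purchase of additional evidence pays for the imprecision.

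**Lemma 4.1 (Abstention).** *With infinite classes, suppose that $\mathcal F$ never spends more than $m$, and let $0<\eta\le1/2$. There is a strategy with $(u/\eta)^{O(1)}$ rounds that, under every $\theta$:*

- *abstains with probability at most $\eta$;*
- *returns each output with at most $1+\eta$ times its probability under $\mathcal F$;*
- *has expected spending at most $C_\theta+\eta m$.*

*Proof.* Scale prices so that $m=1$. It suffices to treat small $\eta$ and prove the bounds with $O(\eta)$. We may assume that all answer probabilities are positive. Indeed, our strategy has bounded rounds and spending, such strategies form a compact set, and the claimed inequalities survive limits.

Put $\Lambda=8\ln(u/\eta)$ and $M=u^2(\Lambda+1)/\eta$. Define

$$r_\beta(\theta,\theta')=\max_iD_\beta(P_{i\theta},P_{i\theta'})/c_i.$$

Join two states if $r_{1/2}\le M$, and call the connected components *groups*. For each ordered pair of states in different groups, choose $\beta=\beta(\theta,\theta')\in(0,1/2)$ with $r_\beta(\theta,\theta')=M$. This is possible because $r_\beta$ is continuous and tends to zero with $\beta$. Likelihood ratios below have $\theta'$ in the numerator and $\theta$ in the denominator.

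**Screening:** For each such pair, take a maximizing class $i$ and ask $\lceil\Lambda/(Mc_i)\rceil$ of its workers. Since $Mc_i\le1$, all pairs together cost at most $\eta$ and take one round.

Let $L$ be the likelihood ratio of the answers bought for the pair. Then $\mathbb E_\theta L^\beta\le e^{-\Lambda}$. Call $\theta$ *endorsed* if $L^\beta\le e^{-\Lambda/2}$ for every $\theta'$ outside its group. Markov's inequality and a change of measure give, for each such $\theta'$,

$$\Pr_\theta[\theta\text{ is not endorsed}]\le ue^{-\Lambda/2},\qquad\Pr_{\theta'}[\theta\text{ is endorsed}]\le e^{-\Lambda/(2\beta)}.\tag{8}$$

Select the group $A$ of the first endorsed state, and abstain if there is none.

**Simulation:** For each $\theta\in A$ and $\theta'\notin A$, introduce an artificial state $(\theta,\theta')$. In it, class $i$ answers $y$ with probability $P_{i\theta}(y)^{1-\beta}P_{i\theta'}(y)^\beta$. The remaining probability goes to a new answer, on which $\mathcal F$ abstains.

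For class $i$, the value of $D$ between this state and $\theta$ is $D_{\beta/2}(P_{i\theta},P_{i\theta'})$. Since $D_\beta$ is concave in $\beta$ and vanishes at $\beta=1$, this value is at most $\frac32Mc_i$. Take $A$ together with the artificial states as the state space. It has at most $u^2$ members, and the triangle inequality bounds $D$ between any two by $O(u^2M)c_i$. By (1), the total activity of $\mathcal F$ is at most some $H=\Theta(u^4M)$.

Let $\mathcal F$ return its entire transcript $t$, including its output. Cut it greedily into stages without discarding anything, using $h=\eta$ and $\rho=\eta^4/H$. Make it abstain if it would ask a question after $N=\lceil2H/\rho^2\rceil$ stages. By (2), this has probability at most $\eta$.

Lemma 3.3 gives a $2N$-round strategy $\mathcal F_A$ with factor $1+O(\eta)\le2$ and all $d_\theta=0$. Run it on fresh workers. Abstain before its spending exceeds $1/\eta$, which has probability $O(\eta)$ under $\theta\in A$.

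**Verification:** Suppose that $\mathcal F_A$ returns $t$. For a pair $(\theta,\theta')$, let $L(t)$ be the likelihood ratio of $t$, and let $L'$ be that of the answers actually received by $\mathcal F_A$. Release the output recorded in $t$ if some endorsed $\theta\in A$ satisfies

$$(L'/L(t))^\beta\le e^{\Lambda/4}\quad\text{for all }\theta'\notin A.\tag{9}$$

Otherwise abstain.

Write $P_\theta(t)$ for the probability of $t$ under $\mathcal F$. The guarantee for the artificial state gives

$$\mathbb E_\theta[(L')^\beta;\ \mathcal F_A\text{ returns }t]\le2P_\theta(t)L(t)^\beta.$$

Divide by $L(t)^\beta$ and sum over $t$. By Markov's inequality, a true state $\theta\in A$ violates (9) with probability at most $2ue^{-\Lambda/4}$. Together with (8), this bounds the total probability of abstention by $O(\eta)$.

Now let $\theta'$ be the true state. Its own group releases $t$ with probability at most $(1+O(\eta))P_{\theta'}(t)$. For $\theta$ in another group $A$, a change of measure gives

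$$\Pr_{\theta'}[\mathcal F_A\text{ returns }t\text{ and }\theta\text{ satisfies (9)}]\le e^{\Lambda/(4\beta)}L(t)\cdot2P_\theta(t)=2e^{\Lambda/(4\beta)}P_{\theta'}(t).$$

The screening answers are independent of this run. Multiplying by the second bound in (8) and summing over $\theta$, the other groups contribute at most $2ue^{-\Lambda/2}P_{\theta'}(t)=O(\eta)P_{\theta'}(t)$.

Finally, screening costs at most $\eta$, and the correct group costs at most $(1+O(\eta))C_{\theta'}$ in expectation. Wrong groups contribute at most $ue^{-\Lambda}/\eta\le\eta$. □

### 4.2 Making Abstention Rare

The next theorem also handles states whose costs are very different. Taking $b_\theta=C_\theta$ gives a factor $1+\varepsilon$ in every state.

**Theorem 4.2 (Worker Classes).** *With infinite classes, let $\mathcal F$ be any strategy, and let $b_\theta\ge C_\theta$ be finite positive numbers. Put $R=\max b_\theta/\min b_\theta$. There is a strategy with*

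$$(u/\varepsilon)^{O(1)}+u^{O(1)}\big(\log^*R+\log^*(1/\zeta)\big)$$

*rounds that, under every $\theta$, abstains with probability at most $\zeta$, returns each output with at most $1+\varepsilon$ times its probability under $\mathcal F$, and has expected spending at most $C_\theta+\varepsilon b_\theta$.*

*Proof.* Number the states so that $b_1\le\dots\le b_u$. Let $g\ge u$ be an integer. We prove the result with $O(u/g)$ in place of $\varepsilon$. Let $T$ be the spending of $\mathcal F$, and let $P_\theta(o)$ be its output distribution.

There are $u$ phases. Phase $k$ advances a *main run* and then runs *backup $k$*. We stop at the first output from either. All components use fresh workers.

**Main run:** Draw the coins of $\mathcal F$ once. In phase $k$, consider continuing $\mathcal F$ from its simulated history until it stops or its next question would take its total spending above $g^8b_k$. Simulate this continuation by Lemma 4.1 with $\eta=g^{-9}$, treating the extended history as the output. If the simulation abstains, omit the main run from then on.

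After $k$ phases, each history has at most $(1+\eta)^k$ times its true probability. So the main run returns $o$ with probability at most $(1+\eta)^uP_\theta(o)$, and

$$\Pr_\theta[\text{backup }k\text{ is reached}]\le g^{-8}+2\Pr_\theta[T>g^8b_k].\tag{10}$$

**Backups:** Consider running $g$ independent copies of $\mathcal F$, each limited to spending $20gb_k$. Return the output of the first copy if all finish, and report failure otherwise. An *attempt* simulates this procedure by Lemma 4.1 with accuracy $1/25$, counting abstention as failure.

An attempt takes $u^{O(1)}$ rounds and has expected cost $O(g^2b_k)$. If $\theta\le k$, it succeeds with probability at least $0.9$. Under any $\theta$, it returns $o$ with probability at most $2P_\theta(o)p^{g-1}$, where $p=\Pr_\theta[T\le20gb_k]$.

Put $\zeta_k=g^{-9}b_k/b_{k+1}$ for $k<u$, and $\zeta_u=\zeta$. Let $n^*$ be the least odd positive integer with $0.6^{n^*}\le\zeta_k$. Backup $k$ runs waves of parallel attempts, of sizes

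$$n_1=1,\qquad n_{j+1}=\min\{n^*,\,2\lceil1.5^{n_j}\rceil+1\},$$

and ends after the wave of size $n^*$. If a majority of a wave succeeds, the backup returns that wave's first successful output. There are $O(1+\log^*(1/\zeta_k))$ waves, which gives the claimed number of rounds.

If $\theta\le k$, a wave of size $n$ fails with probability at most $0.6^n$. The backup then fails with probability at most $\zeta_k$ and makes $O(1)$ attempts in expectation. In particular, the whole strategy abstains with probability at most $\zeta$. If $\theta>k$, the backup's expected cost is

$$O(g^2b_k\log(1/\zeta_k))=O(g^3\sqrt{b_kb_\theta}).$$

**Outputs:** Let $q$ be the success probability of an attempt. The backup succeeds with probability at most $8q$. This is trivial for $q\ge1/8$, and otherwise follows from $\sum_{n\text{ odd}}2^nq^{(n+1)/2}\le4q$. Given success, its output is distributed like that of a successful attempt. By (10), backup $k$ therefore returns $o$ with probability at most

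$$\big(g^{-8}+2(1-p)\big)\cdot16P_\theta(o)p^{g-1}=O(1/g)P_\theta(o).$$

**Cost:** Fix $\theta$. In phases $k\le\theta$, the main run costs at most $(1+\eta)^uC_\theta+ub_\theta/g$ in total. For such $k$, (10) shows that backup $k$ is reached with probability at most

$$\min\{1,\,3g^{-8}b_\theta/b_k\}\le2g^{-4}\sqrt{b_\theta/b_k},$$

so it contributes $O(b_\theta/g)$. A phase $k>\theta$ is reached with probability at most $\prod_{j=\theta}^{k-1}\zeta_j\le g^{-9}b_\theta/b_k$. Its conditional expected cost is $O(g^8b_k)$, so it also contributes $O(b_\theta/g)$. Summing over phases completes the proof. □

**Corollary 4.3 (Latency with Worker Classes).** *With infinite classes, Problem 1 has a solution with $(u/\varepsilon)^{O(1)}+u^{O(1)}\log^*(1/\tau)$ rounds. If the task is to name the state under zero-one loss, and $\tau\le\min_\theta s_\theta/4$, the error can be kept at most $\tau$.*

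*Proof.* Let $\delta=\varepsilon/4$. Stop $\mathcal F$ before it spends more than $C/(\delta\tau)$, which adds at most $\delta\tau$ to its error. Apply Theorem 4.2 to the truncated strategy with accuracy $\delta$, $b_\theta=C_\theta+C$ and $\zeta=\delta\tau$. Here $R\le1+1/(\delta\tau)$. Replace abstention by any output. The cost is at most $(1+2\delta)C$, and the error is at most $((1+\delta)^2+\delta)\tau$.

For the second claim, the error $e_\theta$ of $\mathcal F$ in each state is at most $1/4$. The plurality of three independent runs has error at most $3e_\theta^2\le3e_\theta/4$. Using it with probability $\delta$, and $\mathcal F$ otherwise, gives cost $(1+2\delta)C$ and error at most $(1-\delta/4)\tau$. Apply the first claim with accuracy $\delta/4$. □

## 5. OTHER ASPECTS

Several aspects considered in [20] are instances of our model.

- *Scoring:* Take the scores as states. Any penalty matrix can be scaled to serve as $\ell$.
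- *Latent difficulty:* Take pairs of a score and a difficulty level as states, and let the loss ignore the level. Errors may then be correlated given the score alone.
- *Random assignment from infinite classes:* If the marketplace draws a class at random and prices are equal, treat it as a single class whose answer includes the identity of the class drawn.
- *Prior information:* Theorems 3.4 and 4.2 do not involve the prior, so they apply separately to the strategy used for each prior value.

## 6. LOWER BOUNDS

**Theorem 6.1 (Lower Bounds).** *There are families of instances of Problem 1 that require:*

*(a) $\Omega(\log(1/\tau))$ rounds, with distinct workers and $u=2$;*

*(b) $\Omega(\log^*(1/\tau))$ rounds, with one class and $u=2$;*

*(c) $\Omega(1/\varepsilon)$ rounds, with one class, $u=2$ and $\tau=1/8$;*

*(d) $\Omega(u^{1/5})$ rounds, with classes of unit price, a uniform prior, a suitable loss, and $\tau=1/(10u)$.*

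*Parts (a), (b) and (d) hold even if cost and error may both double.*

*Proof.* Let $K$ be the number of rounds. Parts (a)–(c) use zero-one loss.

**(a)** Use a uniform prior and $n$ workers. Worker $j$ costs $2^j$, reveals the state with probability $1/2$, and otherwise answers "unsure". Asking in order until the state is revealed has cost $2n$ and error $\tau=2^{-n-1}$.

Fix the coins of a competing strategy. Let $l_1,l_2,\dots$ be its nonzero batch sizes when all answers are unsure, and let $l$ be their sum. Its error is at least $2^{-l-1}$. An overall error of at most $2\tau$ therefore forces $l\ge n-1$ with probability at least $1/2$ over the coins.

The first revealing answer falls in batch $j$ with probability at least $2^{-(l_1+\dots+l_{j-1})-1}$. The spending is then at least $2^{l_1+\dots+l_j}$. So the cost given the coins is at least $\frac12\sum_j2^{l_j}\ge50(l-10K)$. It follows that $25(n-1-10K)\le4n$, and $K=\Omega(n)$.

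**(b)** Workers have unit price and error rate $1/3$. State 1 has prior $s\le1/2$, and $\tau=s/8$. Stop when YES answers minus NO answers reaches $-4$ or $\lceil\log_2(16/s)\rceil$. By Ville's inequality the error is at most $\tau$. By Wald's identity the cost is $O(1+s\log(1/s))=O(1)$.

A competitor thus has expected cost at most a constant $a$ in state 0. Let $N_j$ be its number of questions after $j$ rounds. Put $m_0=0$ and $m_{j+1}=a\,2^{m_j+j+3}$. Each answer changes the likelihood ratio by a factor of 2, and $N_{j+1}$ is determined by the coins and the first $N_j$ answers. Hence

$$\Pr_1[N_j\le m_j,\ N_{j+1}>m_{j+1}]\le2^{m_j}a/m_{j+1}=2^{-j-3}.$$

So $\Pr_1[N_K\le m_K]\ge3/4$. Error at most $s/4$ implies $\Pr_1[\text{output }1]\ge3/4$ and $\Pr_0[\text{output }1]\le s/2$. Another change of measure gives $2^{-m_K}/2\le s/2$. Thus $m_K\ge\log_2(1/s)$, which requires $K=\Omega(\log^*(1/s))$.

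**(c)** Use a uniform prior and unit prices. Each worker reveals the state with probability $q=\varepsilon/8$, and is otherwise unsure. With probability $3/4$, ask until the state is revealed, and otherwise guess. This has error $1/8$ and cost $3/(4q)$.

A competitor must learn the state with probability at least $(3-\varepsilon)/4$. Its questions up to and including the first revealing answer therefore cost at least $(3-\varepsilon)/(4q)$ in expectation. Only $O(\varepsilon/q)$ remains for later questions.

Put $n=\lfloor1/(4q)\rfloor$. With probability at least $1/2$ over its coins, the competitor asks at least $n$ questions on the all-unsure branch. Otherwise it would miss the state with probability more than $3/8$. Each of these $n$ positions holds the first revealing answer with probability at least $3q/4$. They lie in at most $K$ batches, so the expected number of later questions in the same batch is at least $\frac{3q}8(n^2/K-n)$. Hence $K>n/2$ or $1/K=O(\varepsilon)$. In both cases $K=\Omega(1/\varepsilon)$.

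**(d)** Take $n+1$ layers of $k=256n^2+1$ vertices, with all edges from each layer to the next. The states are the $u=nk^2$ edges. Each vertex outside the last layer is a class, whose workers return a uniformly random outgoing edge other than $\theta$. The output is a path through all layers, with loss 1 if it contains $\theta$ and 0 otherwise. Following the returned edges has cost $n$ and error zero.

Suppose that $K<n$ and the cost is at most $2n$. With probability at least $3/4$, at most $8n$ questions are asked. Call an answer a *collision* if it points to a vertex queried in the same or an earlier round. The probability of having a collision while asking at most $8n$ questions is at most $(8n)^2/(k-1)=1/4$.

Without collisions, consecutive returned edges of a path are returned in strictly increasing rounds. So with probability at least $1/2$, there are at most $8n$ questions and the output contains an edge that was never returned. That edge has posterior probability at least $(1-1/k)^{8n}/u\ge1/(2u)$. The error is then at least $1/(4u)>2\tau$. Hence $K\ge n=\Omega(u^{1/5})$. □

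## 7. RELATED WORK

**Crowd Algorithms:** The model and the distinction between workers and classes come from [20, 21]. Karger et al. [13] and Khetan and Oh [14] compare adaptive and nonadaptive task assignment in minimax settings with unknown worker reliabilities. We assume known abilities and compete with the best strategy on each instance.

**Sequential Analysis:** Chernoff [7] introduced the sequential design of experiments, and Naghshvar and Javidi [19] give bounds on its optimal cost. Kiefer and Sacks [15] obtain asymptotic optimality with a two-stage choice of design. Lorden [18] and Bartroff [4] construct asymptotically efficient multistage tests. Li et al. [17] show that two information sources asymptotically suffice for two states. We know of no earlier bound on rounds that gives a factor $1+\varepsilon$ uniformly over experiments and error levels.

**Limited Adaptivity:** Few-round algorithms are known for stochastic covering and adaptive submodular problems [2, 8, 10], with approximation factors bounded away from 1. Barak and Talgam-Cohen [3] study limited adaptivity for stochastic knapsack. The closest structural results are the block policies of [5, 9]. The framework of Fu et al. [9] assumes a monotone process on a constant number of values, whereas likelihoods move in both directions and over an unbounded range. Rapidly growing batches and $\log^*$ round bounds appear in [1].

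**Techniques:** Smoothing the value function of the restricted controller is Krylov's idea for controlled diffusions [16], sharpened in [12]. The passage from linear objectives to a single simulation follows Blackwell [6]. Choosing a batch by following a random branch of an adaptive strategy is used in [11]. Our additions are the control of the unused-worker set through (4), the relative and dimension-free block estimate (5), and the verification scheme of Lemma 4.1.

## 8. CONCLUSIONS

We showed that, for conditionally independent workers with known abilities, near-optimal expected cost and error can be reached in a number of rounds that does not depend on the crowd. The dependence on the error threshold is polylogarithmic for distinct workers and $\log^*$ for infinite classes, and the lower bounds separate the two settings.

The exponents in our upper bounds are large and do not match the lower bounds. Finding the right exponents, computing the strategies efficiently, and preserving a hard budget per item remain open.
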